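# A short proof of Truquet's convergence rate for the kernel resampling of noncausal Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and self-contained proof of Truquet's almost sure uniform rate for the kernel estimator of the one point conditional distribution of a stationary Markov random field. We keep his positivity and Lipschitz assumptions. We make explicit that the bandwidth has an exact order and that the compact state space is nowhere thin (an interval, for instance). The proof rests on one exponential moment bound. It uses no mixing assumption, and it gives the rate $(\log n/n)^{1/(v+2)}$ for $n$ pixels, $v$ neighbors and a suitable bandwidth. For windows which do not contain the Markov neighborhood, we recover Truquet's rate when his mixing condition holds for the field of windows.

## 1 Introduction

Many texture synthesis algorithms draw each new pixel from a sample image, favoring the locations whose surroundings resemble those of the pixel to be filled. Efros and Leung (1999) [6] do this in a single pass, while Paget and Longstaff (1998) [11] insert a nonparametric conditional law in a Gibbs sampler. The underlying statistical question is how well one image determines the law of a pixel given its neighbors.

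Levina and Bickel (2006) [10] studied the uniform consistency of a kernel estimator of this law for mixing fields. Truquet [13, Theorem 2] turned their argument into an almost sure rate for noncausal Markov fields. His proof treats the estimator as a ratio and takes a bias bound from [10]. It applies a moment inequality of Doukhan [4] twice, at the centers of a covering and to the oscillations inside its cells, and then balances the mesh against the bandwidth. A later paper [14] studies the resulting bootstrap under Dobrushin's condition. Only its abstract was available to us, so our comparisons are with [13], and we claim no priority for the removal of the mixing assumption.

In other settings, conditional laws are known to be estimable without mixing. This is the case for parametric models (Geman and Graffigne [7], Comets [2]). The work closest to our method is that of Csiszár and Talata (2006) [3] on finite state spaces. They split the image into sublattices, following the coding idea of Besag [1], and bound from below the conditional probability of a pattern. They then control the number of occurrences of a pattern and the fluctuations of the central pixel in two separate steps.

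Our purpose is to prove Truquet's theorem in one step. The error of the estimator is at most $Kb$, where $b$ is the bandwidth, exactly when certain sums are nonpositive. For large $K$ their terms have a negative conditional mean, and the Markov property makes their exponential moments multiply. Numerator and denominator are never separated, no moment inequality is imported, and no exponent has to be optimized. We borrow the sublattices and the lower bound from [1, 3]. Locating an estimator by the sign of a sum is a classical device for M-estimators (Huber [9]), and the exponential bound follows Bernstein's method.

Section 2 contains the statements, and Section 3 the whole proof of Truquet's theorem for the Markov neighborhood. Section 4, which that proof does not use, treats arbitrary windows and gives two examples which explain our reading of the assumptions.

## 2 The kernel resampling scheme

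### 2.1 Principle

Let $X=\{X_t,\ t\in\mathbb Z^2\}$ be a strictly stationary real random field. Our notation is that of [13].

- The window $A$ is a finite nonempty subset of $\mathbb Z^2\setminus\{0\}$, and $v=|A|$.
- $Y_t=(X_{t+j})_{j\in A}$ and $Z_t=(X_t,Y_t)$.
- $\mathcal N_o=\{j\in\mathbb Z^2:\ 0<\|j\|_\infty\le o\}$ for an integer $o\geq1$.
- For $T=(T_1,T_2)$, we set $[T]=T_1T_2$. The expressions "$T\to\infty$" and "$T$ large" refer to $\min(T_1,T_2)$.
- $I_T$ is the set of sites $t$ such that $t$ and $t+A$ lie in $\{1,\dots,T_1\}\times\{1,\dots,T_2\}$. It is a rectangle with sides $T_i-O(1)$.

**Definition 1** *The field $X$ is a Markov random field with neighborhood $\mathcal N_o$ if, for every $t$, the law of $X_t$ given $(X_s)_{s\ne t}$ is its law given $(X_{t+j})_{j\in\mathcal N_o}$.*

Given a kernel $W$ and a bandwidth $b=b_T$, a pixel with surroundings $y$ is resampled from the distribution function

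$$F_T(x/y)=\frac{\sum_{s\in I_T}\mathbf 1_{X_s\le x}\,W\big((y-Y_s)/b\big)}{\sum_{s\in I_T}W\big((y-Y_s)/b\big)}.$$

This is an estimator of $F(x/y)=\mathbb P(X_t\le x\mid Y_t=y)$. With $S$ the support of $X_t$, its error is

$$\Delta_T=\sup_{(x,y)\in S\times S^A}|F_T(x/y)-F(x/y)|.$$

### 2.2 The convergence rate of Truquet

For a random field $V$, let $\alpha_V(k,u,u')$ be the supremum of $|\mathbb P(G\cap G')-\mathbb P(G)\mathbb P(G')|$ over $G\in\sigma(V_t,\,t\in E)$ and $G'\in\sigma(V_t,\,t\in E')$. Here $E,E'\subset\mathbb Z^2$ are at distance $k$ for $\|\cdot\|_\infty$, with $|E|\le u$ and $|E'|\le u'$.

**Assumptions**

**(A1)** There are $\varepsilon>0$ and $\tau>2$ such that, with $c$ the smallest even integer $\ge\tau$,

$$\sum_{k\ge1}(k+1)^{2(c-u+1)-1}\alpha_X(k,u,u')^{\varepsilon/(c+\varepsilon)}<\infty\qquad\text{whenever } u,u'\ge2,\ u+u'\le c.$$

**(A2)** The support $S$ is compact. It is nowhere thin: for some $\kappa>0$, we have $\mathrm{Leb}(S\cap[x-r,x+r])\ge\kappa r$ for all $x\in S$ and $0<r\le1$.

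**(A3)** The densities $f_{X,Y}$, $f_{X/Y}$ and $f_Y$ exist and are continuous and strictly positive, the first two on $S\times S^A$ and the last on $S^A$. For some $L$, each function $y\mapsto\int_{-\infty}^xf_{X,Y}(z,y)\,dz$, $x\in S$, is $L$-Lipschitz on $S^A$.

**(A4)** The kernel $W:\mathbb R^v\to(0,\infty)$ is bounded and Lipschitz, and $\int\|u\|W(u)\,du<\infty$.

**Theorem 1 (Theorem 2 of [13])** *Let $X$ be a Markov random field with neighborhood $\mathcal N_o$ which satisfies (A1)–(A4) with $A=\mathcal N_o$. Let*

$$b_T\asymp[T]^{-\delta},\qquad \delta=\frac{\tau-2}{2(v+1)(\tau+v+2)}.\tag{2.1}$$

*Then $\Delta_T=O([T]^{-\gamma})$ a.s. for every $0<\gamma<\delta$.*

We have made two tacit points of [13] explicit.

- The bandwidth is written there as $O([T]^{-\delta})$, but the proof also uses $b_T^{-1}=O([T]^{\delta})$.
- Only the compactness of $S$ is stated there. The second half of (A2) holds for an interval and for any finite union of nondegenerate intervals. If it is dropped, the theorem is false even for independent pixels (Example 1).

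The symmetry of $W$, also assumed in [13], will not be needed.

### 2.3 A rate without mixing and an extension to arbitrary windows

We prove the following stronger statement, in which (A1) does not appear.

**Theorem 2** *Let $X$ be a Markov random field with neighborhood $\mathcal N_o$ which satisfies (A2)–(A4) for a window $A\supseteq\mathcal N_o$. Suppose that*

$$b_T\to0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{[T]\,b_T^{v+2}}{\log[T]}>0.\tag{2.2}$$

*Then $\Delta_T=O(b_T)$ a.s.*

The exponent in (2.1) satisfies $0<\delta<1/(v+2)$, so (2.2) holds. Hence **Theorem 2 implies Theorem 1**, and even allows $\gamma=\delta$.

The choice $b_T=(\log[T]/[T])^{1/(v+2)}$ is also allowed. It gives the rate which is optimal for Lipschitz regression with independent data (Stone [12]), whereas the exponent in (2.1) is always below $1/(2v+2)$.

The statement in [13] contains the words "for all $A$", although its vector $Y_t$, its supremum and its exponent all refer to $\mathcal N_o$. To cover the reading with an arbitrary window as well, we prove the next result.

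**Theorem 3** *Let $A$ be any window. Suppose that (A2)–(A4) hold, and that (A1) holds with $\alpha_Z$ in place of $\alpha_X$. If*

$$b_T\asymp[T]^{-\delta},\qquad 0<\delta<\frac{\tau-2}{2(v+1)(\tau+v+1)},$$

*then $\Delta_T=O([T]^{-\delta})$ a.s. This applies in particular to the bandwidth (2.1).*

The proof in [13] applies the moment inequality to functions of $Z_t$, so it also relies on $\alpha_Z$. For an arbitrary window, (A1) for $\alpha_X$ alone is not sufficient, even for a Markov field (Example 2).

## 3 Annex: proof of Theorem 2

Multiplying $W$ by a constant does not change $F_T$, so we assume $W\le1$. By (A4), $W$ is integrable. By (A3) and compactness, $f_{X/Y}$ and $f_Y$ take their values in some interval $[m,M]$ with $m>0$.

For each real $x$, the function $F(x/\cdot)\le 1$ is the quotient of two $L$-Lipschitz functions, with denominator $f_Y\ge m$. It is therefore $\Lambda$-Lipschitz on $S^A$, with $\Lambda=2L/m$.

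Let $K\ge2$ be a constant to be chosen, and let $T$ be so large that $Kb\le1$. The constants $a$, $C$, $C_0$ and $D$ in this section do not depend on $K$ or $T$. For $x\in\mathbb R$ and $y\in S^A$, define the *test functions*

$$h^\pm_{x,y}(\xi,\eta)=W\Big(\frac{y-\eta}{b}\Big)\Big[\pm\big(\mathbf 1_{\xi\le x}-F(x/y)\big)-Kb\Big].$$

The bracket is at most $2$ in absolute value. By the definition of $F_T$,

$$\pm\big(F_T(x/y)-F(x/y)\big)\le Kb\quad\Longleftrightarrow\quad\sum_{s\in I_T}h^\pm_{x,y}(Z_s)\le0.\tag{3.1}$$

The two lemmas below hold for any window. The first reduces the problem to polynomially many sums.

**Lemma 1** *There is a deterministic family $\mathcal H$ of at most $Cb^{-(v+1)^2}$ test functions such that $\Delta_T\le(K+M)b$ as soon as*

$$\sum_{s\in I_T}h(Z_s)\le-|I_T|\,b^{v+1}\qquad\text{for all }h\in\mathcal H.\tag{3.2}$$

**Proof of Lemma 1** The map $y\mapsto h^\pm_{x,y}(\xi,\eta)$ is $(D/b)$-Lipschitz, with $D=2\,\mathrm{Lip}(W)+\Lambda$. Let $\mathcal H$ consist of the $h^\pm_{x,y}$ with $x\in b\mathbb Z\cap[\min S-b,\max S+b]$ and $y$ in a $(b^{v+2}/D)$-net of $S^A$. This requires $O(b^{-1}b^{-v(v+2)})=O(b^{-(v+1)^2})$ functions.

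Moving $y$ to the nearest point of the net changes a test function by at most $b^{v+1}$. So (3.2) and (3.1) give $|F_T(x/y)-F(x/y)|\le Kb$ for all $y\in S^A$ and all $x$ in the grid. Since $F_T(\cdot/y)$ is nondecreasing and $F(\cdot/y)$ is $M$-Lipschitz, the error between two grid points is at most $(K+M)b$. $\square$

The second lemma shows that the terms of these sums have a negative mean when $K$ is large.

**Lemma 2** *Let $0<m'\le M'$, and let $\mathcal G$ be a $\sigma$-algebra such that, for all real $x$ and all Borel functions $\varphi\ge0$,*

$$\mathbb P(X_s\le x\mid Y_s,\mathcal G)=F(x/Y_s),\qquad m'\int_{S^A}\varphi\ \le\ \mathbb E\big(\varphi(Y_s)\mid\mathcal G\big)\ \le\ M'\int_{S^A}\varphi.\tag{3.3}$$

*There are $a,C_0>0$, depending only on $m',M',\kappa,\Lambda$ and $W$, such that every test function $h$ satisfies*

$$\mathbb E\big(h(Z_s)\mid\mathcal G\big)\le(C_0-aK)\,b^{v+1},\qquad\mathbb E\big(h(Z_s)^2\mid\mathcal G\big)\le C_0\,b^v.$$

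**Proof of Lemma 2** Let $h=h^\pm_{x,y}$ and $w=W((y-Y_s)/b)$. Then $h(Z_s)^2\le4w$, and the first part of (3.3) gives

$$\mathbb E\big(h(Z_s)\mid Y_s,\mathcal G\big)\le\Lambda\,w\,\|y-Y_s\|-Kb\,w.$$

The result now follows from three consequences of the second part of (3.3):

$$\mathbb E\big(w\|y-Y_s\|\mid\mathcal G\big)\le M'b^{v+1}\!\int\|u\|W(u)\,du,\qquad m'(\kappa b)^v\min_{[-1,1]^v}W\ \le\ \mathbb E(w\mid\mathcal G)\ \le\ M'b^v\!\int W.$$

The upper bounds come from a change of variables. For the lower bound, integrate only over $S^A\cap(y+[-b,b]^v)$, whose volume is at least $(\kappa b)^v$ by (A2). $\square$

**Proof of Theorem 2** Put $B=A\cup\{0\}$ and $\mathcal G_s=\sigma(X_t,\ t\notin s+B)$. We first check (3.3) for $\mathcal G_s$. Its first part is the Markov property, because $Y_s$ and $\mathcal G_s$ generate $\sigma(X_t,\ t\ne s)$.

By the same property, given all the other pixels, a pixel falls in a Borel set $E\subset S$ with probability between $m\,\mathrm{Leb}(E)$ and $M\,\mathrm{Leb}(E)$. Apply this to the $v$ sites of $s+A$, one after the other. We obtain the second part of (3.3), with $m'=m^v$ and $M'=M^v$, for indicators of product sets. It extends to all $\varphi\geq0$ by the monotone class theorem.

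Since $|bh|\le1$ and $e^u\le1+u+u^2$ on $[-1,1]$, Lemma 2 gives

$$\mathbb E\big(e^{bh(Z_s)}\mid\mathcal G_s\big)\le1+(2C_0-aK)\,b^{v+2}\le\exp\big((2C_0-aK)\,b^{v+2}\big).\tag{3.4}$$

Fix an integer $q$ larger than the diameter of $B$, and split $I_T$ into its $q^2$ classes modulo $q\mathbb Z^2$. Within a class $J$ the blocks $s+B$ are disjoint, so $Z_t$ is $\mathcal G_s$-measurable for distinct $s,t\in J$. We can therefore use (3.4) to remove the factors of $\mathbb E\prod_{s\in J}e^{bh(Z_s)}$ one at a time. Markov's inequality then yields

$$\mathbb P\Big(\sum_{s\in J}h(Z_s)>-|J|\,b^{v+1}\Big)\le\exp\big((1+2C_0-aK)\,|J|\,b^{v+2}\big).\tag{3.5}$$

For large $T$ we have $|J|\ge[T]/(2q^2)$. By (2.2), we then have $b^{-1}\le[T]$ and $|J|b^{v+2}\ge\theta\log[T]$, with $\theta>0$ independent of $K$. Choose $K$ so that

$$(aK-2C_0-1)\,\theta\ge(v+1)^2+2.$$

Summing (3.5) over the classes and over $h\in\mathcal H$, we see that (3.2) fails with probability $O([T]^{-2})$. This is summable over $(T_1,T_2)$. By the Borel–Cantelli lemma and Lemma 1, almost surely $\Delta_T\le(K+M)b_T$ for all large $T$. $\square$

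## 4 Some complements: arbitrary windows and the role of the assumptions

### 4.1 Arbitrary windows

Only the bound (3.5) has to be replaced. We use instead the moment bound of Lemma 3 below.

**Proof of Theorem 3** Condition (3.3) holds for the trivial $\sigma$-algebra, with $m'=m$ and $M'=M$. By Lemma 2, we can fix $K$ such that $\mathbb Eh(Z_s)\le-2b^{v+1}$ for every test function $h$.

Let $n=|I_T|$ and $U_s=(h(Z_s)-\mathbb Eh(Z_s))/4$. Since $\tau\le c$, Lemma 3 gives $\mathbb E|\sum_{s\in I_T}U_s|^\tau\le Cn^{\tau/2}$. By Markov's inequality, (3.2) fails with probability at most

$$C\,b^{-(v+1)^2}\frac{n^{\tau/2}}{(nb^{v+1})^\tau}=O\big([T]^{\delta(v+1)(\tau+v+1)-\tau/2}\big).$$

The exponent is smaller than $-1$. We conclude with the Borel–Cantelli lemma and Lemma 1. $\square$

The next lemma is a special case of the inequality in [4]. We include a proof, by the classical method of splitting a product at its largest gap (see for instance [5]).

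**Lemma 3** *Suppose that (A1) holds for $\alpha_Z$. Let $U_t$ be a centered function of $Z_t$ with $|U_t|\le1$. For any set $I$ of $n$ sites, $\mathbb E(\sum_{t\in I}U_t)^c\le Cn^{c/2}$, where $C$ depends only on $c$ and $\alpha_Z$.*

**Proof of Lemma 3** Put $\alpha(0)=1$. For $r\ge1$, let $\alpha(r)$ be the largest $\alpha_Z(r,u,u')$ with $u,u'\ge2$ and $u+u'\le c$. By symmetry we may take $u\le c/2$, so (A1) implies $\sum_r(2r+1)^c\alpha(r)<\infty$.

We show by induction on $k\le c$ that

$$M_k:=\sum_{t\in I^k}|\mathbb E\,U_{t_1}\cdots U_{t_k}|\le Cn^{k/2}.$$

We have $M_1=0$. For $k\ge2$, call a partition of $\{1,\dots,k\}$ into two nonempty parts admissible if $k\le3$ or if both parts have at least two elements. Given $t\in I^k$, choose an admissible partition $(P,Q)$ which maximizes the distance $r$ between $\{t_i\}_{i\in P}$ and $\{t_i\}_{i\in Q}$. The covariance of two variables bounded by $1$ is, in absolute value, at most four times their mixing coefficient [4, Section 1.2]. Hence

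$$|\mathbb E\,U_{t_1}\cdots U_{t_k}|\le\Big|\mathbb E\prod_{i\in P}U_{t_i}\Big|\,\Big|\mathbb E\prod_{i\in Q}U_{t_i}\Big|+4\alpha(r).$$

Join $i$ and $i'$ when $\|t_i-t_{i'}\|_\infty\le r$. By the maximality of $r$, an edge crosses every admissible partition. The graph is therefore connected if $k\le3$, and it has at most two components if $k\ge4$. In both cases it has $j\le k/2$ components.

Put $N=\min(n,(2r+1)^2)$. For given $r$ and a given graph, choose one site per component and then follow a spanning forest. This leaves at most $n^jN^{k-j}\le(nN)^{k/2}\le n^{k/2}(2r+1)^k$ tuples $t$. Thus

$$M_k\le\sum_{u=1}^{k-1}\binom kuM_uM_{k-u}+Cn^{k/2}\sum_{r\ge0}(2r+1)^k\alpha(r),$$

which completes the induction. $\square$

### 4.2 Two counterexamples

**Example 1 (compactness of $S$ is not enough).** Let $S_k=[2^{-k},2^{-k}+2^{-k^2}]$ and $S=\{0\}\cup\bigcup_{k\ge2}S_k$. Take independent pixels, uniform on $S$, with $A=\mathcal N_o$, $W(u)=e^{-\|u\|^2}$ and the bandwidth (2.1). All the assumptions of Theorem 1 hold, except the second half of (A2).

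Let $p_k=\mathbb P(X_t\in S_k)$. Choose square images such that $n=|I_T|$ satisfies $np_k^v\to1/2$ as $k\to\infty$. Let $N$ be the number of $s\in I_T$ with $Y_s\in S_k^A$. Two distinct windows cover at least $v+1$ sites, and each window meets a bounded number of others. So $\mathbb EN(N-1)\le(np_k^v)^2+O(np_k^{v+1})$, and

$$\mathbb P(N=1)\ge\mathbb EN-\mathbb EN(N-1)\ge1/4-o(1).$$

Take $y=(2^{-k},\dots,2^{-k})$, and note that $b\asymp2^{-v\delta k^2}$ with $0<v\delta<1$. When $N=1$, the only window in $S_k^A$ has weight $1-o(1)$. The others are at distance at least $2^{-k-2}$ from $y$, so their total weight is at most $n\exp(-2^{-2k-4}/b^2)=o(1)$.

On this event $F_T(\cdot/y)$ has a jump of size $1-o(1)$, while $F(\cdot/y)$ is continuous. Hence $\Delta_T$ does not tend to $0$, even in probability.

**Example 2 (for an arbitrary window, (A1) for $\alpha_X$ is not enough).** Let $e_0=0$, and let $A=\{e_1,\dots,e_4\}$ consist of its four nearest neighbors. At low temperature the planar Ising model has two stationary ergodic Gibbs measures, exchanged by a global sign change, with mean spins $\pm m^*\ne0$ (see [8]). Let $(\sigma_t)$ follow their symmetric mixture.

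Attach five signs $\epsilon^0_t,\dots,\epsilon^4_t$ to each site as follows. Given $\sigma$, the groups $G_t=(\epsilon^j_{t+e_j})_{0\le j\le4}$ are independent, and $G_t$ is uniform among the sign vectors with product $\sigma_t$. Encode the five signs at $t$ by an integer in $\{0,\dots,31\}$, and add an independent uniform variable on $[0,1/2]$ to obtain $X_t$. The support $S$ is a union of 32 intervals, so (A2) holds.

Given all the other groups, any finitely many groups have a law proportional to the Ising weight of their products. This weight has finite range in the signs, so $X$ is a stationary Markov field.

Four sites never carry a whole group, so any four pixels are independent and (A1) holds with $\tau=4$. The five sites $t+e_j$ carry only one whole group, namely $G_t$, and $\sigma_t$ is symmetric. So $Z_t$ is uniform on $S^5$ and (A3) holds.

Write $\sigma_t=\phi(X_t)\psi(Y_t)$, where $\phi(X_t)=\epsilon_t^0$. The functions $\phi$ and $\psi$ are locally constant with values $\pm1$. Take any kernel satisfying (A4), normalized by $\int W=1$, put $W_b=b^{-v}W(\cdot/b)$, and let $b\to0$.

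Suppose that $\Delta_T\to0$ a.s. Since $\phi$ is a step function with mean zero under $F(\cdot/y)$, we have, uniformly in $y\in S^A$,

$$\Big|\sum_{s\in I_T}\phi(X_s)\psi(y)W_b(y-Y_s)\Big|\le o(1)\sum_{s\in I_T}W_b(y-Y_s).$$

Integrate over $y\in S^A$. The integral $\int_{S^A}\psi(y)W_b(y-Y_s)\,dy$ tends to $\psi(Y_s)$ in $L^1$, uniformly in $s$ by stationarity. We obtain $|I_T|^{-1}\sum_{s\in I_T}\sigma_s\to0$ in probability. But by the ergodic theorem, the absolute value of this average tends to $|m^*|>0$, a contradiction.
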